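\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{When to Wait, When to Preprocess? With Two Updating Modes, Four Thresholds Minimize Age Plus Energy and Two Come Within 4.5\%}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet of Things device with a processor can stay idle, send a raw status update, or preprocess the update and then send it. For the weighted sum of average age of information (AoI) and energy, Wang \emph{et al.} proved that the updating mode with the shorter expected delivery time, once optimal, remains optimal at larger ages. In this paper, we determine the rest of the policy. We assume fixed durations, independent losses, instantaneous feedback and an untruncated AoI. For all parameter values, some optimal policy has at most four thresholds: as the age grows, it idles, uses the slow mode, idles again, uses the slow mode again, and finally uses the fast mode. An explicit instance needs all four. The best monotone policy (idle, slow, fast) costs less than $6/(2+\sqrt{14})\approx1.045$ times the optimum, and this constant is tight. We also treat increasing unbounded age penalties of limited growth. If one mode is the faster at every age, as measured by an explicit index, four thresholds still suffice and the tight constant over this class of penalties is $3/2$. For any number of modes, we show that waiting after a failure is never needed, and we locate the threshold of the fast mode whenever such a mode exists.
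\end{abstract}

\section{Introduction}

Monitoring and control in the Internet of Things (IoT) depend on recent status information. Its freshness is commonly measured by the age of information (AoI), the time since the newest delivered update was generated \cite{kaul}. A device that can compress or classify its data has two ways of producing an update, which differ in duration, reliability and energy. It must decide when to update and which way to use.

Wang \emph{et al.} \cite{wang} formulated this problem as a semi-Markov decision process (SMDP) whose cost is a weighted sum of AoI and energy. Their main result \cite[Theorem 1]{wang} concerns the updating action with the shorter expected time to a successful delivery: if it is optimal at one age, it is optimal at all larger ages. The theorem leaves open how the other two actions share the ages below this threshold. A full description is given in \cite{wang} only for a reliable channel, under conditions that eliminate one of the three actions. Two questions remain. Is it optimal to idle at small ages, use the slow mode at intermediate ages, and use the fast mode at large ages? If not, how many thresholds are needed, and how much does this simple rule lose?

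With a single updating mode, the role of waiting is well understood. Threshold waiting is optimal over lossless channels, also for nonlinear age penalties \cite{sun,suncyr}. Over lossy channels, Arafa \emph{et al.} \cite{arafa} and Pan \emph{et al.} \cite{pan} showed that the sender should not wait after a failure.

Several works allow more than one mode. Yao \emph{et al.} \cite{yao} proved that one threshold is optimal for two lossy modes when there is neither idling nor an energy cost. Threshold results for a pair of heterogeneous channels appear in \cite{hybrid}, and blocklength selection without feedback is studied in \cite{wegener}. Joint waiting and selection among lossless routes with random delays was solved by Lee and Wang \cite{lee} and by Atasayar \emph{et al.} \cite{atasayar}. Their waiting level depends on the selected route, which is the lossless counterpart of the second idle interval found below. Akar \emph{et al.} \cite{akar} considered lossless servers with transmission costs and general penalties. They optimize within the class of policies that wait below one threshold and then pass through the servers in order. None of these results determines the optimal policy when mode selection, waiting, energy and losses are all present.

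We treat this combination, with fixed durations, independent losses and an untruncated AoI. Our results are the following.
\begin{itemize}
\item In the model of \cite{wang}, a policy with at most four thresholds is optimal among all causal policies. It has at most two idle intervals, and the second starts at the longer of the two update durations (Theorem \ref{thm:four}). Three thresholds are not always enough (Theorem \ref{thm:example}).
\item In the same model, the best monotone two-threshold policy is within the factor $6/(2+\sqrt{14})<1.045$ of the optimum. No smaller factor is valid, even if the actions may come in any order (Theorem \ref{thm:ratio}).
\item We allow nonlinear penalties that satisfy the growth condition (\ref{eq:growth}). For two modes, one of which is fast in the sense of (\ref{eq:fast}), four thresholds still suffice and the tight factor is $3/2$. For $K$ modes, waiting after a failure is never needed and $K$ idle intervals suffice. If there is a fast mode, we find the exact set of ages at which it is optimal (Theorem \ref{thm:general}). For the untruncated AoI, this last statement contains \cite[Theorem 1]{wang}.
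\end{itemize}

Section II describes the model. Section III develops the structure for any number of modes, and Section IV completes it for two modes. Section V works out an instance that needs four thresholds, and Section VI concludes.

\section{System Model}

Time is divided into minislots. At each decision epoch, the device knows the AoI $s\in\{1,2,\ldots\}$ and selects an action $a\in\{0,1,\ldots,K\}$. Action $a$ lasts an integer number $L_a\ge1$ of minislots and has weighted energy cost $c_a\ge0$. Independently of the past, it delivers a fresh update with probability $p_a$, and the next AoI is then $L_a$. With probability $q_a=1-p_a$, the next AoI is $s+L_a$.

Action $0$ is idling, with $(L_0,p_0,c_0)=(1,0,0)$. The other actions are called \emph{modes} and have $p_a>0$. Repeating mode $a$ yields a delivery after $m_a=L_a/p_a$ minislots on average.

The \emph{preprocessing model} of \cite{wang} has two modes, direct transmission and preprocessing followed by transmission. Their parameters $(L_a,p_a,c_a)$ are
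\begin{equation}
\big(T_u,\;p_s^{T_u},\;\omega T_uC_u\big)\quad\text{and}\quad
\big(T_p+T_u',\;p_s^{T_u'},\;\omega(T_pC_p+T_u'C_u)\big).
\end{equation}
Here $T_u$ and $T_u'$ are the numbers of packets before and after preprocessing, $T_p$ is the preprocessing time, and $p_s$ is the packet success probability. Transmission and computation consume $C_u$ and $C_p$ units of energy per minislot, and $\omega$ is the weight of energy.

A minislot spent at age $s$ incurs the penalty $g(s)$. The \emph{linear} penalty $g(s)=s$ is the one used in \cite{wang}. Throughout, $g$ is positive, strictly increasing and unbounded, and there are constants $B,\gamma\ge1$ such that
\begin{equation}
g(s+t)\le B\gamma^tg(s)\ \text{ for all }s\ge1,\ t\ge0,\qquad
q_a\gamma^{L_a}<1\ \text{ for every mode }a.\label{eq:growth}
\end{equation}
All positive powers of $s$ qualify.

We call a mode $F$ \emph{fast} if, for every mode $a$ and every $t>L_a+L_F$,
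\begin{equation}
\frac{g(t)-g(t-L_F)}{p_F}\le\frac{g(t)-g(t-L_a)}{p_a}.\label{eq:fast}
\end{equation}
For the linear penalty this reads $m_F\le m_a$. A fast mode then always exists, and it is the action $\boldsymbol a_f$ of \cite{wang}. A fast mode also exists for $g(s)=\gamma^s$, namely a minimizer of $(1-\gamma^{-L_a})/p_a$. A mode that is both the shortest and the most reliable is fast for every penalty. In the preprocessing model, there is such a mode whenever $T_p+T_u'\le T_u$ or $p_s=1$.

In \cite{wang}, the AoI is truncated at an arbitrarily large level, while the structural proofs use the untruncated transitions. We do not truncate. Remark \ref{rem:cap} bounds the effect of doing so.

\section{Optimal Update Policy}

\subsection{SMDP Formulation}

The cost of action $a$ at age $s$ is $R(s,a)=\sum_{j=0}^{L_a-1}g(s+j)+c_a$. With $s(t)$ and $a(t)$ denoting the age and action at the $t$-th decision epoch, the average cost of a policy $\pi$ is
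\begin{equation}
J(\pi)=\limsup_{T\to\infty}\frac{\E\sum_{t=1}^TR(s(t),a(t))}{\E\sum_{t=1}^TL_{a(t)}}.
\end{equation}
We minimize over all causal, possibly randomized, policies. A stationary deterministic policy is a map $s\mapsto\pi(s)$, and its \emph{thresholds} are the ages $s\ge2$ with $\pi(s)\ne\pi(s-1)$.

As in the single-mode analyses \cite{arafa,pan}, we divide time at the deliveries. A \emph{plan} $\sigma=(\sigma_0,\sigma_1,\ldots)$ lists the actions to be taken until the next delivery. Started at age $s$, it reaches its $k$-th action with probability $Q_k$ and at age $s_k$, where
\[
Q_k=\prod_{j<k}q_{\sigma_j},\qquad s_k=s+\sum_{j<k}L_{\sigma_j}.
\]
The plan is \emph{proper} if $\sum_kQ_kg(s_k)<\infty$. By (\ref{eq:growth}), this does not depend on $s$, and every plan that eventually repeats one mode is proper.

For $\theta\in\mathbb R$ and $z=(z_1,\ldots,z_K)\in\mathbb R^K$, with $z_0=0$, define
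\begin{gather}
r(s,a)=R(s,a)-\theta L_a+p_az_a,\qquad
V_\sigma(s)=\sum_{k\ge0}Q_k\,r(s_k,\sigma_k),\qquad
V(s)=\inf_{\sigma\text{ proper}}V_\sigma(s),\\
\Gamma(s,a)=r(s,a)+q_aV(s+L_a)-V(s).
\end{gather}
The pair $(\theta,z)$ is \emph{consistent} if $V(L_a)=z_a$ for every mode $a$.

\begin{lem}\label{lem:bellman}
A) For every pair $(\theta,z)$, the function $V$ is bounded below, is $O(g)$, is strictly increasing, and satisfies $\min_a\Gamma(s,a)=0$ for all $s$.

B) A consistent pair exists.

C) For a consistent pair, $J(\pi)\ge\theta$ for every policy and initial age. Equality holds if $\sum_t\E\,\Gamma(s(t),a(t))<\infty$.
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:bellman}.
\end{IEEEproof}

We fix a consistent pair. Then $\min_a\Gamma(s,a)=0$ is the Bellman equation of the SMDP, and $\theta>0$ is the optimal average cost. We call action $a$ \emph{greedy} at $s$ if $\Gamma(s,a)=0$. The uniformization used in \cite{wang} rescales $V$ and divides $\Gamma(s,a)$ by $L_a$, so it selects the same actions.

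\subsection{Structural Analysis}

Suppose that $F$ is a fast mode, and let $f=V_{(F,F,\ldots)}$. Taking action $a$ once before repeating $F$ changes the value by
\begin{equation}
d_a(s)=r(s,a)+q_af(s+L_a)-f(s).
\end{equation}
In particular, $d_F=0$. With $\min\emptyset=\infty$, set
\begin{equation}
\Omega=\min\{s\ge1:\ d_a(s)\ge0\text{ for every action }a\}.\label{eq:Omega}
\end{equation}
For the linear penalty, summing the geometric series gives
\begin{equation}
\begin{aligned}
f(s)&=m_F\Big(s+m_F-\frac{L_F+1}{2}-\theta\Big)+\frac{c_F}{p_F}+z_F,\\
d_a(s)&=L_a\Big(s+\frac{L_a-1}{2}+q_am_F-\theta\Big)+c_a+p_a\big(z_a-f(s)\big).
\end{aligned}\label{eq:linear}
\end{equation}
Given $(\theta,z)$, the threshold $\Omega$ is then the least positive integer that solves $K$ linear inequalities.

\begin{thm}\label{thm:general}
The following hold for any number $K$ of modes.

A) If a mode $a$ is greedy at $s$, then idling is not greedy at $s+L_a$. Hence a policy that takes greedy actions never waits after a failure.

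B) Some optimal stationary deterministic policy idles on a union of at most $K$ intervals of ages.

C) If $F$ is a fast mode, then $F$ is greedy at $s$ if and only if $s\ge\Omega$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:general}.
\end{IEEEproof}

Part A carries the single-mode property of \cite{arafa,pan} over to several modes with fixed durations. Part C identifies the threshold in \cite[Theorem 1]{wang} with a one-step look-ahead rule, as in the monotone case of optimal stopping \cite{chow}. Its proof also shows that, for any pair $(\theta,z)$, the function $U=V-f$ satisfies
\begin{equation}
U(s)=0\quad(s\ge\Omega),\qquad
U(s)=\min_{a\ne F}\{d_a(s)+q_aU(s+L_a)\}\quad(s<\Omega).\label{eq:backward}
\end{equation}
When $\Omega$ is finite, one backward pass therefore gives the greedy actions below $\Omega$.

\section{Special Case Study: Two Updating Modes}

In this section, $K=2$ and one mode $F$ is fast. We call the other mode $S$ slow. This covers the preprocessing model with the linear penalty for all parameter values. Note that $L_S$ may be smaller than $L_F$.

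\subsection{Four Thresholds Suffice}

For $t_1\le t_2\le\infty$, the \emph{monotone policy} $\pi[t_1,t_2]$ idles for $s<t_1$, uses $S$ for $t_1\le s<t_2$, and uses $F$ for $s\ge t_2$.

Let $\pi_0$ take a greedy action at every age, with ties broken in the order $F,S,0$. Just after a delivery, the age is $b_1=\min\{L_S,L_F\}$ or $b_2=\max\{L_S,L_F\}$. Let $x_i$ be the first age $s\ge b_i$ with $\pi_0(s)\ne0$. It is finite, because $\Gamma(s,0)>g(s)-\theta$ shows that $\pi_0$ idles at only finitely many ages.

\begin{thm}\label{thm:four}
Let there be two modes, one of them fast. If $x_1<b_2<x_2$, then the policy
\begin{equation}
\pi^*(s)=\begin{cases}
0,& s<x_1,\\
S,& x_1\le s<b_2,\\
0,& b_2\le s<x_2,\\
S,& x_2\le s<\Omega,\\
F,& s\ge\Omega
\end{cases}\label{eq:four}
\end{equation}
is optimal. Otherwise, $\pi^*=\pi[x_1,\max\{x_1,\Omega\}]$ is optimal.
\end{thm}
\begin{IEEEproof}
By Theorem \ref{thm:general}-C, $\pi_0(s)=F$ exactly when $s\ge\Omega$. By Theorem \ref{thm:general}-A, the only idle ages that $\pi_0$ can reach after a delivery lie in $I=[b_1,x_1)\cup[b_2,x_2)$. Modify $\pi_0$ so that it idles below $b_1$ and uses $S$ at every idle age $s\ge b_1$ outside $I$. Only finitely many ages are changed. Each is visited at most once before the first delivery and never afterwards, so the new policy is optimal by Lemma \ref{lem:bellman}-C.

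If $x_1<b_2<x_2$, the new policy is (\ref{eq:four}). Otherwise, either $x_2=b_2$, or $x_1\ge b_2$ and hence $x_2=x_1$. In both cases $I=[b_1,x_1)$, which gives the stated monotone policy.
\end{IEEEproof}

The next lemma explains the second idle interval. For $0\le n\le\infty$, let $\sigma^{(n)}$ be the plan that tries $S$ up to $n$ times and then repeats $F$. Let $\tau_n$ be its random time to delivery, and let $M_n=\E\tau_n$. From $M_0=m_F$ and $M_{n+1}=L_S+q_SM_n$, we get, with $0^0=1$,
\begin{equation}
M_n=m_S-q_S^n(m_S-m_F),\qquad M_{n+1}-M_n=q_S^n(L_S-p_Sm_F).\label{eq:M}
\end{equation}

\begin{lem}\label{lem:window}
Suppose that $x_1<b_2<x_2$. Let $y$ be the largest of the ages $x_1,x_1+L_S,x_1+2L_S,\ldots$ that is below $b_2$. Then $x_2\le y+L_S$, and $\Omega$ is finite. There is a finite $n$ such that $\pi_0$ follows $\sigma^{(n+1)}$ from age $y$ and $\sigma^{(n)}$ from age $x_2$. Moreover,
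\begin{equation}
\E\,g(x_2-1+\tau_n)\le\theta\le\E\,g(y+\tau_{n+1}).\label{eq:window}
\end{equation}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:window}.
\end{IEEEproof}

Informally, a waiting device starts when the expected penalty at delivery reaches $\theta$. At age $y$ there is room for $n+1$ slow attempts. At age $b_2$ only $n$ of them are worthwhile, and the spare time is spent idling.

The lemma shows that the second idle interval is shorter than $L_S$. For the linear penalty, (\ref{eq:M}) and (\ref{eq:window}) also show that a monotone policy is optimal unless $b_2+m_F\le\theta<b_2+m_S$.

\begin{rem}\label{rem:cap}
Let the penalty be linear, and truncate the state at a level $\hat\delta$ above $b_2$ and all thresholds of $\pi^*$. The cost of $\pi^*$ is then at most $\theta$, since its actions are unchanged and the ages do not increase. As an infimum of affine functions, $V$ is concave, so its increments are bounded. Replacing $V(s+L_a)$ by $V(\min\{s+L_a,\hat\delta\})$ thus lowers $\Gamma(s,a)$ by at most
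$C\,\mathbf 1\{s>\hat\delta-b_2\}\le CR(s,a)/(\hat\delta-b_2)$, with $C$ independent of $\hat\delta$. Summing as in (\ref{eq:sum}) below, every policy of the truncated model costs at least $\theta/(1+C/(\hat\delta-b_2))$. Hence $\pi^*$ is within a factor $1+O(1/\hat\delta)$ of optimal in that model.
\end{rem}

\subsection{The Cost of Using Fewer Thresholds}

We call the time between two deliveries an \emph{update period}. It has \emph{type} $a$ if the first of these deliveries used mode $a$. Consider a stationary deterministic policy that uses one fixed mode at all large ages. In a period of type $a$, it follows a fixed proper plan $\sigma$ from age $L_a$. Let $D_a$ be the expected length of this period, and call $e_a=V_\sigma(L_a)-V(L_a)\ge0$ its \emph{excess}. The successive types form a Markov chain.

\begin{lem}\label{lem:excess}
For such a policy $\pi$ and any initial age, there is a stationary distribution $\nu$ of the chain of types such that
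\begin{equation}
J(\pi)=\theta+\frac{\sum_a\nu_ae_a}{\sum_a\nu_aD_a}.\label{eq:excess}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $A_a$ be the expected cost of a period of type $a$, and let $P$ be the transition matrix of the types. The expected cost and time up to the first delivery are finite. The renewal--reward theorem, applied in each recurrent class, gives $J(\pi)=\sum_a\nu_aA_a/\sum_a\nu_aD_a$ for a stationary $\nu$. Now $e_a=A_a-\theta D_a+\sum_jP_{aj}z_j-z_a$, and the terms in $z$ cancel when averaged over $\nu$.
\end{IEEEproof}

Comparing several monotone policies through (\ref{eq:excess}) yields the exact worst-case loss of two thresholds.

\begin{thm}\label{thm:ratio}
Let there be two modes, one of them fast, and let $\rho=6/(2+\sqrt{14})=1.04499\ldots$

A) Some monotone policy has cost less than $\frac32\theta$.

B) For the linear penalty, some monotone policy has cost less than $\rho\theta$, and some policy with at most three thresholds has cost at most $\frac{49}{48}\theta$.

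C) Neither $\frac32$ nor $\rho$ can be replaced by a smaller constant, even if all stationary deterministic policies with at most two thresholds are allowed. Both are approached in the preprocessing model with $p_s=1$: the constant $\rho$ with the linear penalty, and $\frac32$ with a sequence of convex piecewise linear penalties.
\end{thm}
\begin{IEEEproof}
Parts A and B are proved in Appendix \ref{app:upper}, and part C in Appendix \ref{app:lower}.
\end{IEEEproof}

\begin{rem}
The instances in part C consist of two lossless servers with deterministic service times. They therefore also show that the multi-threshold class of \cite{akar} need not contain a minimizer of the weighted sum of age and transmission costs.
\end{rem}

\section{Numerical Example}

The following instance shows that all five ranges in (\ref{eq:four}) can be necessary. The decimals below are exact.

\begin{thm}\label{thm:example}
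Consider the preprocessing model with the linear penalty and
\[
T_u=6,\quad T_u'=3,\quad T_p=1,\quad p_s=2^{-1/3},\quad \omega=1,\quad C_u=\tfrac{107}{60},\quad C_p=56.
\]
The optimal cost is $19.5$, and it is attained by (\ref{eq:four}) with thresholds $5,6,8,13$. No stationary deterministic policy with at most three thresholds is optimal, for any initial age.
\end{thm}

\begin{table}[h]
\centering
\caption{The recursion (\ref{eq:backward}) for Theorem \ref{thm:example}. The bold entry is $U(s)$.}\label{tab:example}
\begin{tabular}{c|ccccccccc}
$s$&4&5&6&7&8&9&10&11&12\\\hline
$d_0(s)+U(s+1)$&$\mathbf{-42.7}$&$-34.9$&$\mathbf{-28.4}$&$\mathbf{-22.9}$&$-17.9$&$-12.9$&$-7.9$&$-2.9$&$0.5$\\
$d_S(s)+\frac34U(s+6)$&$-42.2$&$\mathbf{-35.2}$&$-28.2$&$-22.4$&$\mathbf{-18.4}$&$\mathbf{-14.4}$&$\mathbf{-10.4}$&$\mathbf{-6.4}$&$\mathbf{-2.4}$\\
greedy action&$0$&$S$&$0$&$0$&$S$&$S$&$S$&$S$&$S$
\end{tabular}
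\end{table}

\begin{IEEEproof}
Direct transmission is the slow mode, with $(L_S,p_S,c_S)=(6,\frac14,10.7)$. Preprocessing is the fast mode, with $(L_F,p_F,c_F)=(4,\frac12,61.35)$. Take $\theta=19.5$, $z_F=0$ and $z_S=30.3$. Then (\ref{eq:linear}) gives
\[
f(s)=8s+10.7,\qquad d_0(s)=s-11.5,\qquad d_S(s)=4s-50.4.
\]
Thus $\Omega=13$, and $F$ is the only greedy action for $s\ge13$. Table \ref{tab:example}, read from right to left, evaluates (\ref{eq:backward}). It gives $V(4)=42.7-42.7=z_F$ and $V(6)=58.7-28.4=z_S$. The pair is therefore consistent, and the first claim follows from Lemma \ref{lem:bellman} and Theorem \ref{thm:four}.

Now let $\pi$ have finitely many thresholds and cost $\theta$ from some initial age. If $\pi$ idled at all large ages, then with positive probability it would never deliver, and its cost would be infinite. So Lemma \ref{lem:excess} applies, and $e_a=0$ whenever $\nu_a>0$.

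Here every $Q_k$ is positive, so by (\ref{eq:gapsum}) a plan with zero excess consists of greedy actions. These are unique at all ages $s\ge4$. From either of the ages $4$ and $6$, the greedy plan delivers with each mode with positive probability. Hence $\nu_S,\nu_F>0$, and $\pi$ follows both greedy plans. At the ages $4,5,6,8,14$ it takes the actions $0,S,0,S,F$, so it has at least four thresholds.
\end{IEEEproof}

\section{Conclusion}

We have completed the description of the optimal policy for a device that can idle, transmit, or preprocess and transmit over a lossy channel. For the untruncated average AoI plus energy, four thresholds always suffice and are sometimes necessary, and the worst-case ratio of two thresholds to the optimum is exactly $6/(2+\sqrt{14})$. Over the penalties that satisfy (\ref{eq:growth}) and admit a fast mode, this ratio is $3/2$. We do not claim that the factor $49/48$ for three thresholds is tight. For three or more modes, we have not determined the order in which the modes are used below $\Omega$.

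\appendices

\section{Proof of Lemma \ref{lem:bellman}}\label{app:bellman}

\emph{Part A.} By (\ref{eq:growth}), $|r(s,a)|=O(g(s))$, so $V_\sigma$ converges absolutely for every proper plan. For such a plan $Q_k\to0$, and hence $\sum_kQ_kp_{\sigma_k}=1$. The age ranges $[s_k,s_{k+1})$ are disjoint and $Q_k\le1$, so
\begin{equation}
V(s)\ge\min_{1\le a\le K}z_a-\sum_{t\ge1}(\theta-g(t))^+.\label{eq:lowerV}
\end{equation}
The sum is finite because $g$ is increasing and unbounded. For a mode $j$, let $A_j(s)=\sum_kq_j^kR(s+kL_j,j)$, which is $O(g(s))$ by (\ref{eq:growth}). Repeating $j$ gives
\begin{equation}
V(s)\le A_j(s)-\theta m_j+z_j.\label{eq:upperV}
\end{equation}
Every term of $V_\sigma(s)$ is non-decreasing in $s$. The first term increases by at least $g(s+1)-g(s)$ from $s$ to $s+1$, so $V(s+1)>V(s)$.

Prefixing an action to a proper plan gives a proper plan. Conversely, the tail of a proper plan is proper unless $q_{\sigma_0}=0$, in which case the tail is irrelevant. Splitting off the first action therefore gives $V(s)=\min_a\{r(s,a)+q_aV(s+L_a)\}$.

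We record an identity for later use. If $|\phi|=O(g)$ and $\sigma$ is proper, then $Q_k\phi(s_k)\to0$, and telescoping gives
\begin{equation}
V_\sigma(s)-\phi(s)=\sum_kQ_k\big[r(s_k,\sigma_k)+q_{\sigma_k}\phi(s_{k+1})-\phi(s_k)\big].\label{eq:telescope}
\end{equation}
In particular,
\begin{equation}
V_\sigma(s)-V(s)=\sum_kQ_k\Gamma(s_k,\sigma_k).\label{eq:gapsum}
\end{equation}

\emph{Part B.} We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $\Phi$ from a box in $\mathbb R^K$ to $\mathbb R^K$ has a zero if each $\Phi_i$ is non-negative on the lower $i$-th face and non-positive on the upper $i$-th face.

For fixed $s$, $V(s)$ is a finite concave function of $(\theta,z)\in\mathbb R^{K+1}$, and is thus continuous. In the rest of this part, minima and maxima run over the modes. Let $\bar\theta=\max_jA_j(L_j)/m_j$. By (\ref{eq:lowerV}) and (\ref{eq:upperV}), there is $C>0$ such that $|V(L_a)-\min_jz_j|\le C$ for all modes $a$, all $z$ and all $\theta\in[0,\bar\theta]$. Fix $z_1=0$. For $(\theta,z_2,\ldots,z_K)\in[0,\bar\theta]\times[-2C,2C]^{K-1}$, put
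\[
\Phi_1=\min_jV(L_j)-\min_jz_j,\qquad \Phi_a=V(L_a)-V(L_1)-z_a\quad(2\le a\le K).
\]
At $\theta=0$, (\ref{eq:lowerV}) gives $\Phi_1\ge0$. At $\theta=\bar\theta$, (\ref{eq:upperV}) with $j$ minimizing $z_j$ and $s=L_j$ gives $\Phi_1\le0$. The conditions on the other faces hold because $|V(L_a)-V(L_1)|\le2C$.

At a zero of $\Phi$, we have $V(L_a)=z_a+V(L_1)$ for all modes $a$. Then $V(L_1)=\Phi_1=0$, so the pair is consistent.

\emph{Part C.} For a consistent pair, summing the definition of $\Gamma$ along the process gives
\begin{equation}
\E\sum_{t=1}^T\big[R(s(t),a(t))-\theta L_{a(t)}\big]
=V(s(1))-\E V(s(T+1))+\E\sum_{t=1}^T\Gamma(s(t),a(t)).\label{eq:sum}
\end{equation}
If $J(\pi)<\infty$, then $\sum_{t\le T}\E g(s(t))=O(T)$. Since $V=O(g)$, the sequence $\E V(s(T+1))$ is bounded along a subsequence. Dividing (\ref{eq:sum}) by $\E\sum_{t\le T}L_{a(t)}\ge T$ and using $\Gamma\ge0$ gives $J(\pi)\ge\theta$.

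If $\sum_t\E\,\Gamma(s(t),a(t))<\infty$, the right side of (\ref{eq:sum}) is bounded above, because $V$ is bounded below. Hence $J(\pi)\le\theta$.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\emph{Part A.} Let the mode $a$ be greedy at $s$, and put $t=s+L_a$. From $\Gamma(s+1,a)\ge0=\Gamma(s,a)$, we obtain
\[
V(s+1)-V(s)\le g(t)-g(s)+q_a\big(V(t+1)-V(t)\big).
\]
Since $q_a<1$ and $V$ is strictly increasing,
\[
0\le\Gamma(s,0)=g(s)-\theta+V(s+1)-V(s)\le g(t)-\theta+q_a\big(V(t+1)-V(t)\big)<\Gamma(t,0).
\]

\emph{Part B.} Take a stationary deterministic policy that is greedy at every age. It idles at only finitely many ages, since $\Gamma(s,0)>g(s)-\theta$. By part A, the idle ages that it can reach after a delivery form at most $K$ intervals, each starting at some $L_a$. Replace idling by a mode at the other idle ages. Each changed age is visited at most once before the first delivery and never afterwards. The new policy is optimal by Lemma \ref{lem:bellman}-C.

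\emph{Part C.} This argument does not use consistency. We first show that every $d_a$ is non-decreasing. Let $h(s)=\sum_{k\ge1}p_Fq_F^{k-1}g(s+kL_F)$. Then
\[
f(s+1)-f(s)=h(s)-g(s),\qquad h(s)-q_Fh(s+L_F)=p_Fg(s+L_F).
\]
The first identity shows that $d_0(s)=h(s)-\theta$, which is increasing. For a mode $a$, it gives
\[
\psi(s):=d_a(s+1)-d_a(s)=p_ag(s+L_a)+q_ah(s+L_a)-h(s).
\]
With $t=s+L_a+L_F$, the second identity and (\ref{eq:fast}) give
\begin{align*}
\psi(s)-q_F\psi(s+L_F)&=p_ag(s+L_a)-p_aq_Fg(t)+q_ap_Fg(t)-p_Fg(s+L_F)\\
&=p_F\big[g(t)-g(t-L_a)\big]-p_a\big[g(t)-g(t-L_F)\big]\ge0.
\end{align*}
Hence $\psi(s)\ge q_F^k\psi(s+kL_F)$ for all $k$. The right side tends to zero by (\ref{eq:growth}), so $\psi\ge0$.

By (\ref{eq:telescope}) with $\phi=f$, the function $U=V-f$ is
\[
U(s)=\inf_{\sigma\text{ proper}}\sum_kQ_kd_{\sigma_k}(s_k).
\]
It is therefore non-decreasing, and it is non-positive because $d_F=0$. Also,
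\[
\Gamma(s,a)=d_a(s)+q_aU(s+L_a)-U(s).
\]
For $s\ge\Omega$, all terms of the series are non-negative. So $U$ vanishes on $[\Omega,\infty)$, and $\Gamma(s,F)=0$ there. For $s<\Omega$, some action $a$ has $d_a(s)<0$, and the plan $(a,F,F,\ldots)$ gives $U(s)<0$. Then
\[
\Gamma(s,F)=q_FU(s+L_F)-U(s)\ge-p_FU(s)>0.
\]
This proves part C and the recursion (\ref{eq:backward}).

\section{Proof of Lemma \ref{lem:window}}\label{app:window}

In this appendix and the next, we abbreviate
\[
L=L_S,\quad p=p_S,\quad q=q_S,\quad \ell=L_F,\quad m=m_F\ge\ell,\quad b=b_2,\quad x=x_2.
\]
Let $G(s)=\sum_{t=1}^{s-1}(g(t)-\theta)$, and define $W=V+G$ and $H_j=V_{\sigma^{(j)}}+G$. Then $H_j\ge W$. Since $W(s+1)-W(s)=\Gamma(s,0)$, the function $W$ is non-decreasing, and it is constant on $[b_1,x_1]$ and on $[b,x]$.

Up to a term independent of $t$, we have $H_j(t)=\E\,G(t+\tau_j)$. Hence
\begin{equation}
H_j(t+1)-H_j(t)=\E\,g(t+\tau_j)-\theta.\label{eq:Hinc}
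\end{equation}
The plan $\sigma$ that idles from age $s$ to age $t\ge s$ and then follows $\sigma^{(j)}$ satisfies
\begin{equation}
V_\sigma(s)-V(s)=H_j(t)-W(s).\label{eq:planexcess}
\end{equation}

Since $\pi_0$ idles on $[b,x)$, we have $b<x\le\Omega$. By Theorem \ref{thm:general}-A and induction, $\pi_0$ uses $S$ at $x_1,x_1+L,\ldots,y$ and does not idle at $y+L\ge b$. Therefore
\begin{equation}
y<b<x\le y+L.\label{eq:order}
\end{equation}
By Theorem \ref{thm:general}, $\pi_0$ follows some $\sigma^{(n')}$ from $y$ and some $\sigma^{(n)}$ from $x$. If $\Omega=\infty$, then $n'=n=\infty$. Otherwise both are finite, and (\ref{eq:order}) gives $n'\in\{n,n+1\}$.

By (\ref{eq:gapsum}), $H_{n'}(y)=W(y)$ and $H_n(x)=W(x)$. Consequently,
\[
H_{n'}(y+1)\ge W(y+1)\ge H_{n'}(y),\qquad H_n(x-1)\ge W(x-1)=H_n(x).
\]
By (\ref{eq:Hinc}), $\E\,g(x-1+\tau_n)\le\theta\le\E\,g(y+\tau_{n'})$. Since $y<x-1$ and $g$ is strictly increasing, $n'\ne n$. Thus $\Omega$ is finite and $n'=n+1$.

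\section{Proof of Theorem \ref{thm:ratio}, Parts A and B}\label{app:upper}

By Theorem \ref{thm:four}, we may assume $x_1<b<x$. Then $L\ne\ell$, and we use the notation of Appendix \ref{app:window}. For every policy considered below, one type is reachable from both types. Hence $\nu$ in (\ref{eq:excess}) is unique, and the cost does not depend on the initial age.

Define the non-negative numbers
\[
\alpha=H_{n+1}(b)-W(b),\qquad \beta=H_n(b)-W(b),\qquad \eta=W(b)-W(y).
\]
Since $W(b)=H_n(x)$, (\ref{eq:Hinc}) gives
\begin{equation}
\beta=H_n(b)-H_n(x)\le\theta(x-b).\label{eq:beta}
\end{equation}
Consider the monotone policies
\[
\pi_\alpha=\pi[x_1,\,b+nL+1],\qquad \pi_\beta=\pi[x_1,\,b+nL].
\]
By (\ref{eq:order}), both upper thresholds lie in $(y+nL,\,y+(n+1)L]$. From age $b_1$, both policies therefore follow the same plan as $\pi_0$, with zero excess. From age $b$, they follow $\sigma^{(n+1)}$ and $\sigma^{(n)}$, with excesses $\alpha$ and $\beta$.

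By (\ref{eq:excess}), each policy exceeds $\theta$ by this excess times $\mu$, its long-run number per minislot of periods that start at age $b$. For both policies,
\begin{equation}
\mu\le\frac pL\quad\text{if }b=L,\qquad\qquad
\mu\le\frac1{L+\ell}<\frac1{2L}\quad\text{if }b=\ell\text{ and }n\ge1.\label{eq:rate}
\end{equation}
In the first case, such a period follows a successful slow attempt, and each slow attempt takes $L$ minislots and succeeds with probability $p$. In the second case, such a period follows a fast attempt and begins with a slow one, and these pairs of attempts are disjoint.

If $b=\ell$ and $n=0$, then $\pi[x,x]$ has only periods of type $F$, with excess $H_0(x)-W(b)=0$. It is optimal, so we exclude this case from now on. If $b=L$, then $y=x_1$ and hence $W(\ell)=W(y)$. In that case (\ref{eq:order}) also gives $x-b\le y<L$.

\subsection{General Penalties}

\emph{Case 1: $b=\ell$ and $n\ge1$.} By (\ref{eq:order}) and (\ref{eq:beta}), $\beta<\theta L$. Then (\ref{eq:rate}) gives $J(\pi_\beta)-\theta<\theta/2$.

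\emph{Case 2: $b=L$ and $n\ge1$.} The equation $\Gamma(y,S)=0$ can be written as
\[
W(y)=c_S+p\big(G(y+L)-G(L)\big)+pW(L)+qW(y+L).
\]
The right side is at least $W(L)-p\theta y$, so $\eta\le p\theta y<p\theta L$. Under $\pi[x,\Omega]$, every period idles until age $x$ and follows $\sigma^{(n)}$, so it lasts at least $L$ minislots. The excess is $0$ for type $S$ and $\eta$ for type $F$, and $\nu_F=q^n\le q$. Hence $J(\pi[x,\Omega])-\theta\le pq\theta\le\theta/4$.

\emph{Case 3: $b=L$ and $n=0$.} Under $\pi_\beta$, we have $\nu_S=p\nu_F$, $D_F=y-\ell+M_1$ and $D_S=m$. Since $M_1+pm=L+m$ and $\beta\le\theta y$,
\[
J(\pi_\beta)-\theta=\frac{p\beta}{y-\ell+L+m}\le\frac{\theta y}{y+L}<\frac\theta2.
\]
This proves part A.

\subsection{The Linear Penalty}

Let $\vartheta=\theta+\frac12$. By (\ref{eq:Hinc}), up to a term independent of $t$,
\begin{equation}
H_j(t)=\tfrac12(t+M_j-\vartheta)^2.\label{eq:parabola}
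\end{equation}
Put $u=b+M_{n+1}-\vartheta$ and $v=\vartheta-b-M_n$. By (\ref{eq:window}), (\ref{eq:order}) and (\ref{eq:M}),
\begin{equation}
u\ge\tfrac12,\qquad v\ge\tfrac12,\qquad \theta\ge b+M_n,\qquad u+v=q^n(L-pm)<L.\label{eq:uv}
\end{equation}
Moreover, $\alpha+\eta=H_{n+1}(b)-H_{n+1}(y)=\frac12u^2-\frac12(u-(b-y))^2$, and $\beta=H_n(b)-H_n(x)$. Hence
\begin{equation}
\alpha+\eta\le\tfrac12u^2,\qquad \alpha+\eta\le(b-y)u,\qquad \beta\le\tfrac12v^2.\label{eq:squares}
\end{equation}

\emph{Cases 1 and 2: $n\ge1$.} Here $\min\{u,v\}\le qL/2$, so $\min\{\alpha,\beta\}\le q^2L^2/8$. Also, $\theta\ge b+M_1=b+L+qm$. This is at least $(2+q)L$ if $b=\ell$, and at least $2L$ if $b=L$. By (\ref{eq:rate}),
\[
\frac{\min\{J(\pi_\alpha),J(\pi_\beta)\}-\theta}{\theta}\le
\begin{cases}
\dfrac{q^2}{16(2+q)}\le\dfrac1{48},& b=\ell,\\[2ex]
\dfrac{pq^2}{16}\le\dfrac1{108},& b=L.
\end{cases}
\]
Since $49/48<\rho$, both claims of part B hold in these cases.

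\emph{Case 3: $b=L$ and $n=0$.} Here $x=\Omega$, so the optimal policy (\ref{eq:four}) has three thresholds. It remains to prove the bound $\rho$. Let $\epsilon=(\rho-1)\theta$, and suppose that every monotone policy costs at least $\theta+\epsilon$. We show that $u+v\ge L$, which contradicts (\ref{eq:uv}).

\emph{Step 1: Comparison with monotone policies.} Applied to $\pi_\alpha$, the supposition and (\ref{eq:rate}) give
\begin{equation}
\alpha\ge\epsilon L.\label{eq:alpha}
\end{equation}
By (\ref{eq:squares}) and $u<L$, it follows that $\epsilon<L-y$. Let $k\in\{\lfloor\epsilon\rfloor,\lceil\epsilon\rceil\}$, so that $0\le k\le L-y$.

The policy $\pi[x+k,x+k]$ has only periods of type $F$. By (\ref{eq:excess}) and (\ref{eq:planexcess}),
\begin{equation}
\eta+H_0(x+k)-H_0(x)\ge\epsilon\,(x+k+M_0-\ell).\label{eq:compare1}
\end{equation}
We claim also that
\begin{equation}
p\beta+H_1(y+k)-H_1(y)\ge\epsilon\,(y+k+M_1-\ell+pm).\label{eq:compare2}
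\end{equation}
If $y+k<L$, this follows from the policy $\pi[y+k,L]$. It has $\nu_S=p\nu_F$, $e_F=H_1(y+k)-H_1(y)$, $D_F=y+k-\ell+M_1$, $e_S=\beta$ and $D_S=m$.

If $y+k=L$, we use two policies. The policy $\pi[L,L+1]$ has $(\nu_F,\nu_S)=(q,p)$, $e_F=\alpha+\eta$ and $e_S=\alpha$. The policy $\pi[L,L]$ has $\nu_F=1$ and $e_F=\beta+\eta$. They give
\[
\alpha+q\eta\ge\epsilon\big(M_1+q(L-\ell)\big),\qquad \beta+\eta\ge\epsilon(L-\ell+m).
\]
The first inequality plus $p$ times the second is (\ref{eq:compare2}), because $\alpha+\eta=H_1(L)-H_1(y)$.

\emph{Step 2: Averaging over the shift.} Choose $k$ at random from $\{\lfloor\epsilon\rfloor,\lceil\epsilon\rceil\}$ with $\E k=\epsilon$. Its variance is at most the fractional part of $\epsilon$, so $\E k^2\le\epsilon^2+\epsilon$. By (\ref{eq:parabola}), for all $j$ and $t$,
\[
\E\big[\epsilon(t+k+M_j)-H_j(t+k)+H_j(t)\big]
=\epsilon\vartheta+\epsilon^2-\tfrac12\E k^2\ge\epsilon\theta+\tfrac12\epsilon^2=:\Lambda.
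\]
Averaging (\ref{eq:compare1}) and (\ref{eq:compare2}) therefore yields
\[
\eta\ge\Lambda-\epsilon\ell,\qquad p\beta\ge\Lambda-\epsilon\ell+p\epsilon m.
\]
Since $\theta\ge\ell$, we have $\Lambda-\epsilon\ell\ge0$. Dividing the second inequality by $p\le1$ gives $\beta\ge\Lambda-\epsilon\ell+\epsilon m\ge\Lambda$. With (\ref{eq:squares}) and (\ref{eq:alpha}), we obtain
\begin{equation}
v^2\ge2\Lambda,\qquad u^2\ge2\Lambda+2\epsilon(L-\ell).\label{eq:uvlower}
\end{equation}

\emph{Step 3: The contradiction.} Let $\lambda=(2+\sqrt{14})/4=1.435\ldots$, so that $\rho\lambda=\frac32$ and $\lambda^2-\lambda=\frac58$. Write $\theta=\lambda w$. Then
\[
2\Lambda=(\rho^2-1)\theta^2=(\lambda-1)^2w^2,\qquad 2\epsilon=(3-2\lambda)w.
\]
By (\ref{eq:uvlower}), $v\ge(\lambda-1)w$. Since $m\ge\ell\ge1$, the definition of $v$ gives
\[
\lambda w=L+m-\tfrac12+v\ge L+\tfrac\ell2+(\lambda-1)w.
\]
Thus $w\ge L+\ell/2$. In particular, $v\ge(\lambda-1)L$ and $w^2\ge L(L+\ell)$. Using $(\lambda-1)^2>3-2\lambda>0$ in (\ref{eq:uvlower}),
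\[
u^2\ge(\lambda-1)^2L(L+\ell)+(3-2\lambda)L(L-\ell)
\ge\big[(\lambda-1)^2+3-2\lambda\big]L^2=(2-\lambda)^2L^2.
\]
Hence $u+v\ge(2-\lambda)L+(\lambda-1)L=L$. This contradiction proves part B.

\section{Proof of Theorem \ref{thm:ratio}, Part C}\label{app:lower}

Let $L$ be a large integer. In the preprocessing model, take $T_u=L$, $T_p=T_u'=1$, $p_s=\omega=C_u=1$ and $C_p=c-1$, with $c$ chosen below. Direct transmission $S$ has duration $L$ and cost $L$. Preprocessing $F$ has duration $2$ and cost $c$, and it is fast for every penalty.

The system is deterministic. A stationary deterministic policy of finite cost therefore ends in a cycle that uses only $S$, uses only $F$, or alternates between them. Suppose that the policy has at most two thresholds and that its cycle lasts $t$ minislots.
\begin{itemize}
\item A cycle with only $S$ has $t\ge L$ and visits the ages $L,\ldots,L+t-1$.
\item A cycle with only $F$ visits the ages $2,\ldots,t+1$.
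\item An alternating cycle idles from age $2$ to some age $t_1$ and uses $S$. It then idles from age $L$ to some age $t_2$ and uses $F$. We have $t_1<L$, since otherwise the policy would also use $S$ when started at $L$. If $t_1>2$ and $t_2>L$, the actions at the ages $2,t_1,L,t_2$ are $0,S,0,F$, which requires three thresholds. So $t_1=2$ or $t_2=L$. In both cases, the cycle visits the ages $2,\ldots,t-1$, and visits $L$ and $L+1$ a second time.
\end{itemize}
Thus every cycle that uses $F$ pays $c$ and visits the ages $2,\ldots,t-1$ and two further ages.

For comparison, let $L+2\le N\le2L-1$. Consider the policy that uses $S$ on $[N-L,L)$, uses $F$ on $[N-2,\infty)$, and idles elsewhere. It alternates between the modes, and each delivery occurs when the age reaches $N$. Hence
\begin{equation}
\theta\le\frac{\sum_{s=2}^{N-1}g(s)+\sum_{s=L}^{N-1}g(s)+L+c}{2N-L-2}.\label{eq:alternate}
\end{equation}

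\emph{The constant $\rho$.} Take $g(s)=s$ and $c=9L^2/8$. A cycle with only $S$ has average cost at least $L+(t-1)/2\ge(3L-1)/2$. Any other cycle in the list has average cost at least
\[
\frac{t-1}{2}+\frac ct\ge\sqrt{2c}-\frac12=\frac{3L-1}{2}.
\]
With $N=\lceil\lambda L\rceil$, (\ref{eq:alternate}) gives
\[
\limsup_{L\to\infty}\frac\theta L\le\frac{\lambda^2+5/8}{2\lambda-1}=\lambda.
\]
The ratio of the best two-threshold cost to $\theta$ therefore has lower limit at least $3/(2\lambda)=\rho$.

\emph{The constant $3/2$.} Take $c=L^3$ and $g(s)=s+L^3(s-2L+2)^+$, which satisfies (\ref{eq:growth}). Every age $s\ge2L-1$ has penalty at least $L^3$. A cycle with only $S$ has average cost at least $L^3(t-L+1)/t\ge L^2\ge L^3/(2L-1)$. Any other cycle in the list has average cost at least
\[
\frac{L^3\big(1+(t-2L+1)^+\big)}{t}\ge\frac{L^3}{2L-1}.
\]
With $N=2L-1$, (\ref{eq:alternate}) gives $\theta\le(L^3+O(L^2))/(3L-4)$. The ratio therefore has lower limit at least $3/2$.

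\end{document}
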